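\documentclass[preprint,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}

\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\vT}{\mathsf{T}}
\newcommand{\vV}{\mathsf{V}}
\newcommand{\vF}{\mathsf{F}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newtheorem{example}{Example}
\renewcommand{\thealgorithm}{\Alph{algorithm}}

\begin{document}
\begin{frontmatter}
\title{Deciding probabilistic entailment by inclusion tests:
The optimality of quasi conjunction and the role of adaptivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

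\begin{abstract}
In this paper we study how much logical information is needed to decide whether a p-consistent family of $n$ conditional events p-entails a conditional event $E|H$, with $H\nsubseteq E$. We assume that the events can be inspected only by yes/no tests, each of which checks a Goodman-Nguyen inclusion between two arbitrary truth-functional compounds of the given conditional events. By a theorem of Gilio and Sanfilippo, it is enough to compare $E|H$ with the $2^n-1$ quasi conjunctions of the premises. We prove that no shorter list of tests fixed in advance is enough, and that no other list of the same length is. When the tests are chosen adaptively, we show that the optimal worst-case number is $(1+o(1))\,n\log_2 n$, and that bounded-error randomization saves at most a constant factor. With polynomially many tests, $\Omega(n/\log n)$ rounds of adaptivity are necessary. Deterministic procedures which only run polynomially many cycles of the Gilio-Sanfilippo algorithm, on subfamilies of their choice, need $\Omega(n)$ rounds. Finally, we examine the class $\K$ of the subfamilies whose quasi conjunction implies $E|H$. It can be any additive class, and the optimal worst-case number of tests for determining it is $(1+O(n^{-1/2}))\binom{n}{\lfloor n/2\rfloor}$.
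\end{abstract}
\end{frontmatter}

\section{Introduction}
In classical logic an inference from $n$ premises is checked by a single logical test: the conjunction of the premises must imply the conclusion. In nonmonotonic reasoning the premises are conditionals, and the matter is less simple. A basic consequence relation for conditionals is the p-entailment of Adams (\cite{Adams}), which cannot be characterized by any finite logical matrix (\cite{McGee}). It can nevertheless be reduced to finitely many logical tests, by means of Adams' quasi conjunction and of the inclusion relation of Goodman and Nguyen (\cite{GN}). This reduction underlies the logic of conditional objects of Dubois and Prade (\cite{DP}).

In the setting of coherence the reduction has been established by Gilio and Sanfilippo (\cite{GS}). They show that, for $H\nsubseteq E$, a p-consistent family $\F_n$ p-entails $E|H$ if and only if one of the $2^n-1$ quasi conjunctions of its subfamilies implies $E|H$. They also prove that the class $\K$ of such subfamilies is additive, and they compute its greatest element in at most $n$ cycles of an algorithm. Determining the whole class is left as an apparently intractable problem. An earlier decision procedure, due to Goldszmidt and Pearl (\cite{GP}), makes about $n^2/2$ satisfiability tests. For events given by propositional formulas, completeness results for standard complexity classes are available (see, e.g., \cite{BGLS,EL,LM}). We know of no earlier lower bound on the number of logical tests.

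In this paper we examine how far the three results of \cite{GS} can be improved. As in that work, events are abstract objects. We charge one unit for each inclusion between compounds of the given conditional events, and we allow \emph{every} three-valued operation, of any arity, in place of quasi conjunction. For p-consistent premises and $H\nsubseteq E$ we obtain the following worst-case results.
\begin{enumerate}
\item Among the lists of tests fixed in advance which characterize p-entailment, the list of the $2^n-1$ quasi conjunction tests is the unique shortest one.
\item With adaptive tests, $(1+o(1))\,n\log_2 n$ are necessary and sufficient, as for sorting. The order $n\log n$ is optimal also for bounded-error randomized procedures.
\item A procedure with polynomially many tests needs $\Omega(n/\log n)$ rounds. For deterministic procedures which only run cycles of the algorithm of \cite{GS}, the optimal number of cycles in $r$ rounds, $2\le r\le n/2$, is $r^{\Theta(n/r)}$.
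\item The optimal number of tests for determining $\K$ is $\binom{n}{\lfloor n/2\rfloor}+O(2^n/n)$.
\end{enumerate}

We proceed as follows. In Section 2 we recall the results of \cite{GS} which we need and we define tests and procedures. In Section 3 we prove the optimality and the uniqueness of quasi conjunction. In Section 4 we study adaptive procedures and the number of their rounds. In Section 5 we examine the determination of the class $\K$. Section 6 contains a summary and an open problem.

\section{Some Preliminary Notions}
In this section we fix the notation on the following topics: (i) p-entailment and quasi conjunction; (ii) constituents and inclusion tests; (iii) procedures, rounds and cycles. Logarithms are in base $2$, and we set $J_n=\{1,\ldots,n\}$ and $\beta_n=\binom{n}{\lfloor n/2\rfloor}$.

\subsection{Basic notions on p-entailment and quasi conjunction}
A conditional event $E|H$, with $H\neq\emptyset$, takes the value $\vT$ (true) on $EH$, the value $\vF$ (false) on $E^cH$, and the value $\vV$ (void) on $H^c$. We order the values by $\vF<\vV<\vT$. The Goodman-Nguyen inclusion $A|B\subseteq E|H$ means that the value of $A|B$ never exceeds the value of $E|H$.

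Let $\F_n=\{E_i|H_i,\ i\in J_n\}$ be an indexed family of conditional events; we identify its subfamilies with the subsets of $J_n$. The family is \emph{p-consistent} when the assessment $(1,\ldots,1)$ on it is coherent. In that case it \emph{p-entails} $E|H$ when the only coherent extension of this assessment to $E|H$ is $P(E|H)=1$ (see \cite[Thms 4 and 6]{GS}).

For a nonempty $S\subseteq J_n$, the \emph{quasi conjunction} $\C(S)$ is false if some member of $S$ is false, void if all the members of $S$ are void, and true otherwise. We set
\[
\K=\{S\subseteq J_n : S\neq\emptyset,\ \C(S)\subseteq E|H\}.
\]
We call the pair $(\F_n,E|H)$ \emph{admissible} if $\F_n$ is p-consistent and $H\nsubseteq E$. All the pairs in this paper are admissible. We will use coherence through the result below (\cite[Thms 6, 10 and 12]{GS}).

\begin{theorem}\label{GS}
Given an admissible pair, $\F_n$ p-entails $E|H$ if and only if $\K\neq\emptyset$. The class $\K$ is additive, that is, closed under unions. Hence, when nonempty, it has a greatest element $S^*$.
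\end{theorem}

\subsection{Constituents and inclusion tests}
A \emph{pattern} is a vector $x=(x_0,x_1,\ldots,x_n)$ in $W=\{\vF,\vV,\vT\}^{n+1}$, where $x_0$ is a value for $E|H$ and $x_i$ is a value for $E_i|H_i$. We denote by $X\subseteq W$ the set of the patterns which are logically possible. Its elements correspond to the constituents generated by $\F_n\cup\{E|H\}$.

\begin{definition}
A \emph{test} is a set $Q\subseteq W$. It is \emph{positive} if $Q\cap X\neq\emptyset$, and \emph{negative} otherwise.
\end{definition}

Given any two operations $\varphi,\psi:W\to\{\vF,\vV,\vT\}$, the inclusion between the corresponding compounds holds if and only if the test $\{x:\varphi(x)>\psi(x)\}$ is negative. Every test has this form. Equivalently, a test asks whether a Boolean combination of the events $EH,H,E_iH_i,H_i$ is possible.

For $i\in S\subseteq J_n$ we define
\[
\begin{array}{l}
R_{S,i}=\{x : x_j\neq\vF \mbox{ for all } j\in S, \mbox{ and } x_0=\vF \mbox{ or } (x_0,x_i)=(\vV,\vT)\},\\[0.5ex]
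R_S=\bigcup_{i\in S}R_{S,i}.
\end{array}
\]
Then $R_S$ is the set of the patterns at which the value of $\C(S)$ exceeds $x_0$. We call it a \emph{quasi conjunction test}, and we have
\begin{equation}\label{MEMBER}
S\in\K \iff R_S\cap X=\emptyset .
\end{equation}
Moreover, $i\in S'\subseteq S$ implies $R_{S,i}\subseteq R_{S'}$. Therefore
\begin{equation}\label{EXCL}
R_{S,i} \mbox{ positive},\ \ i\in S'\subseteq S \quad\Longrightarrow\quad S'\notin\K .
\end{equation}

Our examples are built as follows. Let $W_0$ consist of $(\vF,\ldots,\vF)$ and of all the patterns with $x_0=\vT$. No pattern of $W_0$ belongs to any $R_S$. Every set $X$ with $W_0\subseteq X\subseteq W$ comes from an admissible pair. Indeed, we can take $X$ as the space of cases and set $E_i=\{x_i=\vT\}$ and $H_i=\{x_i\neq\vV\}$, defining $E,H$ in the same way from $x_0$. Giving probability $1$ to $(\vT,\ldots,\vT)$ shows that $\F_n$ is p-consistent, and $(\vF,\ldots,\vF)$ shows that $H\nsubseteq E$. We identify $X$ with this pair.

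For $i\in A\subseteq J_n$, let $c(A,i)$ be the pattern with $x_i=\vT$, with $x_j=\vF$ for $j\in J_n\setminus A$, and with all the other coordinates, including $x_0$, equal to $\vV$. We have
\begin{equation}\label{KEY}
c(A,i)\in R_S \iff i\in S\subseteq A .
\end{equation}

\begin{example}
Let $n=3$, and let $X$ consist of $W_0$ and of the three patterns in Table \ref{TAB}. Every quasi conjunction test is positive, so that $\F_3$ does not p-entail $E|H$. If we delete the second pattern, then $\K=\{\{2\},\{1,2\}\}$ and $\F_3$ p-entails $E|H$.
\begin{table}[!ht]
\[
\begin{array}{l|cccc|l}
\mbox{Pattern} & x_0&x_1&x_2&x_3& \mbox{Sets $S$ with the pattern in $R_S$}\\ \hline
c(\{1\},1) & \vV&\vT&\vF&\vF& \{1\}\\
c(\{1,2\},2) & \vV&\vV&\vT&\vF& \{2\},\{1,2\}\\
c(\{1,2,3\},3) & \vV&\vV&\vV&\vT& \{3\},\{1,3\},\{2,3\},\{1,2,3\}
\end{array}
\]
\caption{Three constituents which together refute p-entailment.}\label{TAB}
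\end{table}
\end{example}

\subsection{Procedures, rounds and cycles}
A \emph{procedure} knows $n$ and that the pair is admissible. It obtains any further information from the outcomes of tests, which it may choose in the light of earlier outcomes. Its cost is the number of tests in the worst case. Procedures are deterministic unless otherwise stated. A \emph{randomized procedure with error $\varepsilon$} is a probability distribution on deterministic ones which, for each admissible pair, gives the right answer with probability at least $1-\varepsilon$. Its cost is the largest cost of the procedures which it may use.

A procedure works in $r$ \emph{rounds} if it submits its tests in $r$ groups, each depending only on the outcomes of the previous groups. We may assume that the bounds on tests and rounds are respected even when the outcomes supplied fit no pair, since the procedure can be stopped with an arbitrary answer.

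\begin{definition}
A \emph{cycle} on a nonempty set $S\subseteq J_n$ is the group of tests $\{x\in R_S: x_j\neq\vV\}$, $j\in S\cup\{0\}$.
\end{definition}

This is the information computed in one cycle of \cite[Algorithm 2]{GS} for the assessment $(1,\ldots,1,0)$ on the premises in $S$ and $E|H$. The solutions of the linear system considered there are the distributions on the constituents at which $\C(S)$ exceeds $E|H$ (see the proof of \cite[Thm 9]{GS}). Thus the system is solvable exactly when some test of the cycle is positive, and then the set $I_0$ of \cite{GS} lists the negative ones.

\begin{remark}
Our lower bounds concern the information needed about abstract events. They are not bounds on the running time of algorithms which read propositional formulas. For such inputs the problem is in co-NP (\cite{LM}), so that it reduces to one satisfiability question about a larger formula with new variables.
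\end{remark}

\section{The Optimality of Quasi Conjunction}
We first observe that additivity is the only restriction on $\K$ as a class of sets. The construction translates the familiar description of a closure system by implications (see, e.g., \cite{Wild}).

\begin{proposition}\label{UNIV}
Every additive class $\mathcal{A}$ of nonempty subsets of $J_n$, including the empty class, is the class $\K$ of an admissible pair.
\end{proposition}
\begin{proof}
Let $X$ consist of $W_0$ and of the patterns $c(A,i)$ for which no $S\in\mathcal{A}$ satisfies $i\in S\subseteq A$. By (\ref{MEMBER}) and (\ref{KEY}), $\mathcal{A}\subseteq\K$. If a nonempty set $A$ is not in $\mathcal{A}$, then by additivity some $i\in A$ belongs to no member of $\mathcal{A}$ contained in $A$. Then $c(A,i)\in X\cap R_A$, and hence $A\notin\K$.
\end{proof}

\begin{remark}\label{ONLYQC}
In particular, $\K$ can be empty and it can be $\{S\}$, for any nonempty $S$. Hence a procedure which uses only quasi conjunction tests, even adaptively, needs all $2^n-1$ of them in order to decide p-entailment.
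\end{remark}

We say that a set $\Q$ of tests \emph{characterizes p-entailment} if, on admissible pairs, p-entailment is a function of the outcomes of the tests in $\Q$. No restriction is placed on this function. The next result shows that no other choice of operations can shorten the characterization in Theorem \ref{GS}, or even match its length.

\begin{theorem}\label{UNIQUE}
Given a set $\Q$ of tests, we have:\\
(a) $\Q$ characterizes p-entailment if and only if every $R_S$ is a union of members of $\Q$;\\
(b) in that case $|\Q|\ge 2^n-1$, with equality if and only if $\Q$ is the set of the quasi conjunction tests.
\end{theorem}
\begin{proof}
(a) If every $R_S$ is such a union, then the outcomes determine $\K$, and Theorem \ref{GS} applies.

Conversely, fix a nonempty $S$ and a pattern $y\in R_S$. For $X=W\setminus R_S$ we have $S\in\K$. Given any nonempty $S'\neq S$, we choose $i\in S'$, taking $i\notin S$ when $S\subseteq S'$. By (\ref{KEY}), $c(S',i)$ belongs to $R_{S'}\setminus R_S$, and hence to $R_{S'}\cap X$. Therefore the class $\K$ of $X\cup\{y\}$ is empty. Some $Q\in\Q$ must then have different outcomes on $X$ and on $X\cup\{y\}$, which means that $y\in Q\subseteq R_S$.

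(b) Let $\Q_S$ be the set of the tests $Q\in\Q$ such that $Q\subseteq R_S$ and $c(S,i)\in Q$ for some $i\in S$. By (a), each $c(S,i)$ belongs to a member of $\Q_S$; in particular $\Q_S\neq\emptyset$. If $Q\in\Q_S\cap\Q_{S'}$, then (\ref{KEY}) gives both $S'\subseteq S$ and $S\subseteq S'$. Thus the $2^n-1$ sets $\Q_S$ are pairwise disjoint, and $|\Q|\ge 2^n-1$.

Assume that equality holds. Then each $\Q_S$ has a single member $Q_S$, which contains $c(S,i)$ for all $i\in S$, and $\Q$ has no other members. If $Q_{S'}\subseteq R_S$, then by (\ref{KEY}) we have $i\in S\subseteq S'$ for every $i\in S'$, that is $S'=S$. Hence $Q_S$ is the only member of $\Q$ contained in $R_S$, and (a) gives $Q_S=R_S$. The converse is immediate.
\end{proof}

\begin{remark}
An operation $\varphi(x_1,\ldots,x_n)$ on the premises is determined by the test $\{x:\varphi(x_1,\ldots,x_n)>x_0\}$. Therefore the quasi conjunctions are the only $2^n-1$ operations on the premises whose inclusions in $E|H$ characterize p-entailment.
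\end{remark}

\section{Probabilistic Entailment and Adaptive Tests}
In this section we first find the asymptotic number of adaptive tests needed to decide p-entailment. Then we examine how many rounds are necessary.

\subsection{The number of tests}
The upper bound is obtained by adding bisection to the elimination scheme of \cite{GS,GP}. Given tests $Q_1,\ldots,Q_k$, a binary search on the unions $Q_1\cup\cdots\cup Q_j$ finds the first positive $Q_j$, or shows that there is none, with at most $\lceil\log(k+1)\rceil$ tests. We call this a \emph{search} among $Q_1,\ldots,Q_k$.

\begin{algorithm}\label{ALG-A}
Let an admissible pair be given, and set $S=J_n$.
\begin{enumerate}
\item If $S=\emptyset$, then $\F_n$ does not p-entail $E|H$; stop.
\item Search among the tests $R_{S,i}$, $i\in S$.
\item If none is positive, then $\F_n$ p-entails $E|H$ and $S^*=S$; stop. Otherwise delete from $S$ the index which has been found, and go to step 1.
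\end{enumerate}
\end{algorithm}

\begin{theorem}\label{SORT}
Let $n\ge2$ and $0\le\varepsilon<1/2$.\\
(a) Algorithm \ref{ALG-A} decides p-entailment, and finds $S^*$ if it exists, with at most $\log n!+n$ tests.\\
(b) Every randomized procedure which decides p-entailment with error $\varepsilon$ has cost at least
\[
(1-2\varepsilon)\,n\log n-n\log\log n-5n .
\]
In particular, the optimal deterministic cost is $(1+o(1))\,n\log n$.
\end{theorem}
\begin{proof}
(a) By (\ref{EXCL}), every member of $\K$ remains contained in $S$ during the algorithm. If the algorithm stops at step 3, then $S\in\K$ by (\ref{MEMBER}). Thus the answers are correct. The cost is at most $\sum_{j=1}^n\lceil\log(j+1)\rceil\le\log n!+n$.

(b) Let $m$ be the cost; we may assume $m\le n\log n$. Given a permutation $\pi$ of $J_n$, we set $A_j=\{\pi(1),\ldots,\pi(j)\}$, $c_j=c(A_j,\pi(j))$, and
\[
X_\pi=\Big(W\setminus\bigcup_{l=1}^nR_{A_l}\Big)\cup\{c_1,\ldots,c_n\}.
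\]
For any nonempty $S$ we have $c_j\in R_S$, where $j$ is the greatest index with $\pi(j)\in S$. Hence p-entailment fails for $X_\pi$. By (\ref{KEY}), $c_l\in R_{A_j}$ only for $l=j$. Hence, for $X_\pi\setminus\{c_j\}$, we have $A_j\in\K$ and p-entailment holds.

Given a deterministic procedure, let $G(\pi)$ be the set of the indices $j$ such that its run on $X_\pi$ contains a test $Q$ with $Q\cap X_\pi=\{c_j\}$. If $j\notin G(\pi)$, the runs on $X_\pi$ and on $X_\pi\setminus\{c_j\}$ coincide, so that one of the two answers is wrong. For the randomized procedure, therefore, $j\in G(\pi)$ has probability at least $1-2\varepsilon$, for all $\pi$ and $j$. By averaging, we can fix a deterministic procedure of cost at most $m$ such that, for a uniformly random $\pi$,
\begin{equation}\label{MEAN}
\mathbb{E}\,|G(\pi)|\ge(1-2\varepsilon)n .
\end{equation}

For each $j\in G(\pi)$ we mark the first test of the run with $Q\cap X_\pi=\{c_j\}$. The \emph{record} of $\pi$ consists of the sequence of outcomes on $X_\pi$, the set of the positions of the marked tests, and the set $\pi(G(\pi))$. As at most $n$ tests are marked, there are at most $2^m\binom{m+n}{n}2^n$ records.

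The record determines the union $U$ of the marked tests. We claim that
\begin{equation}\label{DECODE}
\pi^{-1}(i)=\min\{|A| : c(A,i)\in U\}\qquad\mbox{for every } i\in\pi(G(\pi)).
\end{equation}
Indeed, every marked test is contained in $\bigcup_lR_{A_l}$. Thus, if $c(A,i)\in U$, then $i\in A_l\subseteq A$ for some $l$, and $\pi^{-1}(i)\le l\le|A|$. For $i=\pi(j)$, with $j\in G(\pi)$, equality is attained by $c_j\in U$.

By (\ref{DECODE}), at most $(n-|G(\pi)|)!$ permutations have the same record as $\pi$. The entropy of $\pi$ is the entropy of its record plus the conditional entropy of $\pi$ given the record. By (\ref{MEAN}), the latter is at most $2\varepsilon n\log n$. Hence
\[
\log n!\le m+\log\binom{m+n}{n}+n+2\varepsilon n\log n .
\]
We have $n!\ge(n/e)^n$ and $\binom{m+n}{n}\le(e(m+n)/n)^n\le(2e\log n)^n$. As $2+2\log e<5$, the assertion follows.
\end{proof}

\begin{remark}
If all the conditioning events are sure, the single test $R_{J_n}$ decides the problem. The cost in Theorem \ref{SORT} is thus entirely due to conditioning. It also matters that tests have yes/no outcomes: if a positive test returned a constituent, then $n$ tests would suffice.
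\end{remark}

\subsection{The number of rounds}
Theorem \ref{GS} uses one round and exponentially many tests, while the algorithm of \cite{GS} uses up to $n$ rounds and $O(n^2)$ tests. The next result shows that few rounds and few tests cannot be obtained together. Its proof adapts the known technique of pointer chasing (see, e.g., \cite{NW}); for lower bounds on parallel oracle calls see also \cite{KUW}.

\begin{theorem}\label{ROUNDS}
Let $1\le r\le n$, $b=\lfloor n/r\rfloor$ and $0\le\varepsilon<1/2$. Every randomized procedure which decides p-entailment in $r$ rounds, with error $\varepsilon$, has cost at least
\[
\Big(\frac12-\varepsilon\Big)\beta_b\ \ge\ \Big(\frac12-\varepsilon\Big)\frac{2^b}{b+1}.
\]
\end{theorem}
\begin{proof}
We proceed in three steps.

(i) \emph{A random pair.} We fix disjoint sets $B_1,\ldots,B_r\subseteq J_n$, each with $b$ elements. Let $\mathcal{D}_k$ be the class of the $\beta_b$ subsets of $B_k$ with $\lfloor b/2\rfloor$ elements. Consider the tree whose nodes are the sequences $u=(D_1,\ldots,D_k)$, with $0\le k\le r$ and $D_l\in\mathcal{D}_l$, and set $A_u=J_n\setminus(D_1\cup\cdots\cup D_k)$. All the sets $A_u$ are nonempty.

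The nodes receive independent uniform labels, and each node $u$ contributes a set $Y_u$ of patterns. A node of depth $k<r$ receives a label $D\in\mathcal{D}_{k+1}$, and $Y_u=\{c(A_u,i):i\in D\}$. A leaf receives the label $0$ or $1$; in the first case $Y_u=\emptyset$, and in the second $Y_u=\{c(A_u,i):i\in A_u\}$. We set $X=W_0\cup\bigcup_uY_u$. Let $v_0$ be the root, and let $v_{k+1}$ be obtained by appending to $v_k$ its label.

(ii) \emph{P-entailment holds if and only if $v_r$ has label $0$.} By (\ref{MEMBER}), (\ref{KEY}) and induction on $k$, every member of $\K$ is contained in $A_{v_k}$. If $v_r$ has label $1$, it follows in the same way that $\K=\emptyset$.

Now assume that the label is $0$, and that a pattern $c(A_u,i)\in Y_u$ belongs to $R_{A_{v_r}}$. Then $i\in A_{v_r}\subseteq A_u$. As the members of each $\mathcal{D}_l$ have the same size, the inclusion forces $u=v_k$ for some $k$, and $k<r$ because $Y_{v_r}=\emptyset$. But then $i$ belongs to the label of $v_k$, which is disjoint from $A_{v_r}$. This contradiction shows that $A_{v_r}\in\K$.

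(iii) \emph{Comparison with an auxiliary run.} We fix a deterministic procedure with $r$ rounds and cost at most $m$. Let $Z_u$ be the union of the sets $Y_w$ over the subtree with root $u$. Let $X_k$ be the union of $W_0$ and of the sets $Y_w$ with $w$ outside the subtree with root $v_k$. Thus $X=X_k\cup Z_{v_k}$. In the \emph{auxiliary run}, the tests of round $k$ are answered according to $X_k$.

Let $\mathcal{I}_k$ be the information consisting of $v_k$ and of the labels outside its subtree. Given $\mathcal{I}_k$, the labels inside the subtree are still independent and uniform. Moreover, $\mathcal{I}_k$ determines $X_1,\ldots,X_k$. Hence $\mathcal{I}_{k-1}$ determines the tests of round $k$ of the auxiliary run.

Let $Q$ be one of these tests. If its outcomes on $X$ and $X_k$ differ, then $v_k$ is the only child $w$ of $v_{k-1}$ with $Q\cap Z_w\neq\emptyset$. Given $\mathcal{I}_{k-1}$, the node $v_k$ is uniform among the $\beta_b$ children $w$, and is independent of their sets $Z_w$. Hence the outcomes differ with probability at most $1/\beta_b$. Summing over the tests, the auxiliary run differs from the run on $X$ with probability at most $m/\beta_b$.

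The answer of the auxiliary run is determined by $\mathcal{I}_r$. By (ii), it is right with probability $1/2$. Thus the procedure is right on $X$ with probability at most $1/2+m/\beta_b$. By averaging, the same bound holds for randomized procedures, so that $1-\varepsilon\le1/2+m/\beta_b$.
\end{proof}

We now consider deterministic procedures which only run cycles, several at a time and on arbitrary subfamilies. Let $\gamma(n,r)$ be the least worst-case number of cycles with which such a procedure decides p-entailment in $r$ rounds. In this case the exponent can be found up to a constant factor.

\begin{theorem}\label{CYCLES}
For $2\le r\le n/2$ we have
\[
\Big(\frac{r}{\lceil\log r\rceil}\Big)^{\lfloor n/(2r)\rfloor}\ \le\ \gamma(n,r)\ \le\ r\,(er)^{\lceil n/r\rceil}.
\]
Hence $\gamma(n,r)=r^{\Theta(n/r)}$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} A cycle on $S$ can replace the search in Algorithm \ref{ALG-A}. Indeed, if all its tests are negative, then $S\in\K$. If the test with index $j\in S$ is positive, so is $R_{S,j}$. If the test with index $0$ is positive, so is every $R_{S,i}$. Let $h=\lceil n/r\rceil$. One round performs $h$ iterations of the algorithm, if we run cycles on all the nonempty sets obtained by deleting fewer than $h$ elements from the current set. There are at most $(en/h)^h\le(er)^h$ such sets.

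\emph{Lower bound.} We set $a=\lfloor n/(2r)\rfloor$, $\lambda=\lceil\log r\rceil$ and $s=a\lambda$, and we write $\bar S=J_n\setminus S$. Assume that a correct procedure runs fewer than $(r/\lambda)^a$ cycles. We use only sets $X$ made of $W_0$ and of patterns $c(A,i)$. For these, by (\ref{KEY}), a cycle on $S$ reveals exactly the set
\begin{equation}\label{ANSWER}
\{i\in S : c(A,i)\in X \mbox{ for some } A\supseteq S\}.
\end{equation}

Let $y_1,\ldots,y_n$ be a uniformly random ordering of $J_n$, and set
\[
D_k=\{y_1,\ldots,y_{ka}\},\qquad z_j=c(\{y_j,\ldots,y_n\},y_j).
\]
A cycle on $S$ in round $k$ is called \emph{far} if $|\bar S\setminus D_{k-1}|\ge s$, and \emph{near} otherwise. We answer round $k$ according to the set $X_k$ which consists of $W_0$, of $z_1,\ldots,z_{ka}$, and of all the patterns $c(S,i)$, $i\in S$, such that a far cycle on $S$ occurs in one of the first $k$ rounds. The cycles of round $k$ then depend only on $y_1,\ldots,y_{(k-1)a}$.

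A far cycle is \emph{bad} if $\bar S\subseteq D_r$. A near cycle of round $k$ is \emph{bad} if $D_k\subseteq\bar S$. We condition on $y_1,\ldots,y_{(k-1)a}$. The set $D_r\setminus D_{k-1}$ is a uniformly random subset of $J_n\setminus D_{k-1}$ of a given size, which is at most half of the total. Hence a far cycle is bad with probability at most $2^{-s}\le r^{-a}$. A near cycle is bad only if the next $a$ indices, drawn from at least $n/2$, all fall in a given set with fewer than $s$ elements. This has probability at most $(2s/n)^a\le(\lambda/r)^a$. The expected number of bad cycles is thus less than $1$, and we fix an ordering for which there are none.

We claim that all the answers are right both for $X'=X_r$ and for $X''=X_r\cup\{z_1,\ldots,z_n\}$. For a far cycle on $S$ the set (\ref{ANSWER}) is already $S$, and further patterns do not change it. For a near cycle on $S$ in round $k$, we examine the two kinds of patterns added later.
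\begin{enumerate}
\item[(i)] A pattern $z_j$, with $j>ka$, affects (\ref{ANSWER}) only if $D_k\subseteq\bar S$. Then the cycle would be bad.
\item[(ii)] A pattern $c(S',i)$, coming from a far cycle of a round $k'>k$, affects (\ref{ANSWER}) only if $S\subseteq S'$. Then $|\bar S\setminus D_{k-1}|\ge|\bar{S'}\setminus D_{k'-1}|\ge s$, and the cycle on $S$ would be far.
\end{enumerate}
This proves the claim, so that the procedure gives the same answer on $X'$ and on $X''$.

For $X'$ the nonempty set $S_0=J_n\setminus D_r$ belongs to $\K$. Indeed, $z_j\notin R_{S_0}$ for $j\le ra$, because $y_j\notin S_0$; and a pattern coming from a far cycle belongs to $R_{S_0}$ only if that cycle is bad. For $X''$ we have $\K=\emptyset$, since $z_j\in R_S$ when $j$ is the least index with $y_j\in S$. Thus one of the two answers is wrong, which is a contradiction.
\end{proof}

\begin{corollary}
Fix $\varepsilon<1/2$. A procedure which decides p-entailment with error $\varepsilon$ and with polynomially many tests needs $\Omega(n/\log n)$ rounds. If it is deterministic and only runs cycles, it needs $\Omega(n)$ rounds.
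\end{corollary}
\begin{proof}
We may assume $2\le r\le n/2$. Theorem \ref{ROUNDS} gives $n/r=O(\log n)$, which is the first assertion. It follows that $\log r=\Theta(\log n)$. In the second case Theorem \ref{CYCLES} gives $(n/r)\log r=O(\log n)$, and hence $n/r=O(1)$.
\end{proof}

\section{Determining the class $\K$}
In this section we examine the cost of finding all the members of $\K$. For monotone classes, Hansel (\cite{Hansel}) proved that the optimal number of membership questions is $\binom{n}{\lfloor n/2\rfloor}+\binom{n}{\lfloor n/2\rfloor+1}$. For $\K$, by Remark \ref{ONLYQC}, none of the $2^n-1$ membership questions can be saved. On the other hand, Alekseev (\cite{Alekseev}) proved that there are only $2^{(1+o(1))\beta_n}$ additive classes. This count does not by itself provide a procedure, because an arbitrary yes/no question about $\K$ is not a test. We show that tests are nevertheless enough to reach the counting bound asymptotically.

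Given a class $\UU$ of nonempty subsets of $J_n$ and a set $S\in\UU$, we define
\[
\delta_{\UU}(S)=\min_{i\in S}\,\big|\{S'\in\UU : i\in S'\subseteq S\}\big| .
\]
By (\ref{EXCL}), any positive test $R_{S,i}$ shows that at least $\delta_{\UU}(S)$ members of $\UU$ are not in $\K$. The lemma below is in the spirit of Kleitman's theorem on union-free families (\cite{Kleitman}) and of its supersaturated version by Balogh and Wagner (\cite{BW}). We give a direct proof of the form which we need.

\begin{lemma}\label{CHAINS}
Let $n\ge8$ and $L=\beta_n+2^{n+2}/n$. Assume that $|S|\ge n/4$ and $\delta_{\UU}(S)\le d$ for every $S\in\UU$. Then
\[
(a)\ \ \Big(1-\frac{4d}{n}\Big)|\UU|\le L\,;\qquad
(b)\ \ \Big(1-\frac{64d}{n^2}\Big)|\UU|\le 2L\,.
\]
\end{lemma}
\begin{proof}
(a) For each $S\in\UU$ we fix an index $i(S)\in S$ which attains the minimum in $\delta_{\UU}(S)$. The subsets of $J_n$ can be partitioned into $\beta_n$ chains in which consecutive sets differ by one element (\cite{BTK}). We apply a uniformly random permutation of $J_n$ to such a partition. Going down any one of the chains, each step deletes an element of the current set which is uniform, given the sets already met.

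For $S\in\UU$, let $S^-$ be the next member of $\UU$ below $S$ in its chain. We distinguish three cases.

(i) $S^-$ does not exist. This holds for at most $\beta_n$ sets $S$.

(ii) $i(S)\in S^-$. By symmetry, a given proper subset $S'$ of $S$ lies in the chain of $S$ with probability at most $\binom{|S|}{|S'|}^{-1}$. For $S'\in\UU$ this is at most $1/|S|\le4/n$. As there are at most $d$ candidates for $S^-$, the expected number of sets in this case is at most $4d|\UU|/n$.

(iii) $i(S)\notin S^-$. Call a step \emph{special} if it starts from a set with at least $n/4$ elements and deletes $i(A)$, where $A$ is the last member of $\UU$ met before the step. In the present case there is a special step between $S$ and $S^-$, and distinct sets $S$ give distinct steps. There are fewer than $2^n$ steps, and each is special with probability at most $4/n$. Hence the expected number of sets in this case is at most $2^{n+2}/n$.

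Adding the three bounds, we obtain $|\UU|\le L+4d|\UU|/n$.

(b) We split $\UU$ according to the parity of $|S|$. Passing to a subclass does not increase $\delta$. Within each part, the sets in case (ii) satisfy $2\le|S'|\le|S|-2$, so that $\binom{|S|}{|S'|}\ge\binom{|S|}{2}\ge n^2/64$. The previous argument applies to each part with $64/n^2$ in place of $4/n$ in case (ii), and we add the two inequalities.
\end{proof}

The algorithm below keeps a class $\UU$ of undecided sets. It examines them in groups, chosen so that every result of a search decides many sets.

\begin{algorithm}\label{ALG-B}
Let an admissible pair be given.
\begin{enumerate}
\item Perform the test $R_S$ for each nonempty $S$ with $|S|<n/4$. Set $\UU=\{S\subseteq J_n:|S|\ge n/4\}$.
\item Take in turn $d=d_1=\lfloor n^{3/2}\rfloor$, $d=d_2=\lfloor n^{3/4}\rfloor$ and $d=d_3=\lfloor n^{1/2}\rfloor$. As long as at least $d$ sets $S\in\UU$ satisfy $\delta_{\UU}(S)>d$, repeat the following.
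\begin{enumerate}
\item Choose $d$ such sets, and search among all their tests $R_{S,i}$.
\item If none is positive, the $d$ sets belong to $\K$; remove them from $\UU$.
\item If a positive $R_{S,i}$ is found, the sets $S'\in\UU$ with $i\in S'\subseteq S$ do not belong to $\K$; remove them from $\UU$.
\end{enumerate}
\item Perform the test $R_S$ for each remaining $S\in\UU$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{CLASS}
Every procedure which determines $\K$ has cost at least $\beta_n$. Algorithm \ref{ALG-B} determines $\K$ with at most
\[
\beta_n+O(2^n/n)=\big(1+O(n^{-1/2})\big)\binom{n}{\lfloor n/2\rfloor}
\]
tests.
\end{theorem}
\begin{proof}
The sets with more than $\lceil n/2\rceil$ elements, together with any collection of sets with $\lceil n/2\rceil$ elements, form an additive class. By Proposition \ref{UNIV} there are thus at least $2^{\beta_n}$ possible classes $\K$, and the lower bound follows.

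The algorithm is correct by (\ref{MEMBER}) and (\ref{EXCL}). To estimate its cost we may assume that $n$ is large; we recall that $\beta_n$ and $L$ are of order $2^n/\sqrt n$. By Chebyshev's inequality, step 1 makes at most $2^{n+2}/n$ tests. In step 2 each search makes at most $\kappa=\lceil\log(n^{5/2}+1)\rceil$ tests and removes at least $d$ sets.

Let $u_j$ be the size of $\UU$ at the end of the stage with $d=d_j$. At that time fewer than $d_j$ sets satisfy $\delta_{\UU}(S)>d_j$. Applying Lemma \ref{CHAINS} to the class of the other sets, we obtain
\[
u_1=O(L),\qquad u_2\le L+O(Ln^{-1/4}),\qquad u_3\le L+O(Ln^{-1/2}),
\]
where the first bound comes from (b) and the others from (a). The first two stages make at most
\[
\frac{\kappa\,2^n}{d_1}+\frac{\kappa\,u_1}{d_2}=O(2^n/n)
\]
tests. Let $\theta=\kappa/d_3$, so that $\theta\le1$ and $\theta=O(n^{-1/2}\log n)$. The number of tests made by the third stage and by step 3 together is at most
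\[
\theta(u_2-u_3)+u_3=\theta u_2+(1-\theta)u_3\le L+O(\theta Ln^{-1/4})+O(Ln^{-1/2}),
\]
which is $\beta_n+O(2^n/n)$.
\end{proof}

\section{Conclusions}
In this paper we have measured the cost of p-entailment, for admissible pairs, by the number of yes/no inclusion tests on compounds of the given conditional events. We have shown that quasi conjunction provides the unique shortest characterization by a fixed list of tests. Then we have proved that adaptivity lowers the cost from $2^n-1$ to $(1+o(1))\,n\log n$, and no further. We have also shown that a polynomial cost requires $\Omega(n/\log n)$ rounds. Among the deterministic procedures which only run polynomially many cycles, the $n$ rounds of the algorithm of \cite{GS} are optimal up to a constant factor. Finally, we have found the asymptotic cost of determining the class $\K$.

For arbitrary tests the trade-off between rounds and cost is not completely settled. By Theorems \ref{ROUNDS} and \ref{CYCLES}, up to factors polynomial in $n$, the optimal cost in $r$ rounds lies between $2^{n/r}$ and $(er)^{n/r}$. In particular, it remains open whether polynomially many arbitrary tests can decide p-entailment in $o(n)$ rounds.

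\end{document}
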